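# Hartman–Stampacchia Theorems for Hemivariational Inequalities under a One-Sided Radial Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panagiotopoulos, Fundo and Rădulescu solved hemivariational inequalities on bounded closed convex sets under a polynomial bound on the whole generalized gradient of the superpotential. We prove an existence theorem that contains theirs. It shows that, besides integrable local Lipschitz constants, only an upper bound on the inward radial derivative is needed when the constraint set is compatible with cutting off functions. In Sobolev spaces this covers every bounded convex body and, under a mild boundedness condition on the operator, pointwise convex constraints satisfied by the origin. The unknown may be vector valued and the operator need not have a potential. The inequality is understood with an extended integral, which is finite for a dense set of test functions. Examples show that the radial bound is sharp and that a hypothesis on the constraint set is unavoidable.

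**Key words:** Hemivariational inequalities, Clarke subdifferential, Sign condition, Pseudomonotone operator, Truncation

## 1. Introduction and the main results

By the theorem of Hartman and Stampacchia [11], a continuous map $A$ on a compact convex set $K$ in finite dimensions has a point $u\in K$ with $\langle Au,v-u\rangle\ge0$ for all $v\in K$. Panagiotopoulos, Fundo and Rădulescu [17] carried this over to hemivariational inequalities. We begin with the setting.

Let $(\Omega,\mu)$ be a complete finite measure space, $V$ a real Banach space, and $T:V\to L^1(\Omega,\mathbf R^k)$ a continuous linear map. We write $\hat u=Tu$. Let $K\subset V$ be nonempty, closed and convex, and let $A:K\to V^*$. The function $j:\Omega\times\mathbf R^k\to\mathbf R$ is measurable in $x$ and locally Lipschitz in $y$. Its Clarke derivative $j^0(x,y;\eta)$ is upper semicontinuous in $(y,\eta)$ and is the support function of the generalized gradient $\partial j(x,y)$, see [6]. Put
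$$g(u,v)(x)=j^0(x,\hat u(x);\hat v(x)-\hat u(x)).$$
We study the following problem.

**(P)** Find $u\in K$ such that $\displaystyle\langle Au,v-u\rangle+\int_\Omega g(u,v)\,d\mu\ge0$ for all $v\in K$.

An integral is given the value $+\infty$ when the positive part of the integrand is not integrable. We call $u\in K$ a *solution with multiplier* $\xi$ if $\xi$ is measurable, $\xi(x)\in\partial j(x,\hat u(x))$ a.e., and
$$\langle Au,v-u\rangle+\int_\Omega\xi\cdot(\hat v-\hat u)\,d\mu\ge0\qquad\text{for all }v\in K.\tag{1}$$
Such a $u$ solves (P).

In [17], $T$ is continuous into $L^p$, $1\le p<\infty$, and $j$ satisfies

**(j)** $|z|\le h_1(x)+h_2(x)|y|^{p-1}$ for all $z\in\partial j(x,y)$, where $h_1\in L^{p/(p-1)}$ and $h_2\in L^\infty$.

Theorem 1 of [17] solves (P) when $K$ is compact and $A$ is $w^*$-demicontinuous. Theorem 2 of [17] solves it when $V$ is reflexive, $K$ is bounded, $T$ is compact into $L^p$, and $A$ is monotone and continuous on finite dimensional subspaces.

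Our aim is to replace (j) by much weaker conditions. Let $\ell_M(x)$ be the Lipschitz constant of $j(x,\cdot)$ on $\{|y|\le M+1\}$. It is finite and measurable, and it bounds $\partial j(x,y)$ for $|y|\le M$. We shall use:

**(j₁)** $\ell_M\in L^1$ for every $M>0$.

**(j₂)** $j^0(x,y;-y)\le h(x)+c|y|^p$ for some $h\in L^1$ and $c\ge0$.

**(j₃)** For every $\delta>0$ there is $h_\delta\in L^1$ with $j^0(x,y;-y)\le h_\delta(x)+\delta|y|^p$.

Condition (j) implies (j₁) and (j₂), and (j₁) is automatic when $j$ does not depend on $x$. These conditions do not limit the growth of $j$ in the outward direction, nor its oscillation along large spheres.

Extensions of [17] such as [7, 8, 22] enlarge the class of operators to set-valued, stably pseudomonotone or stably quasimonotone ones. We do not treat those classes. The work closest to ours concerns the growth condition.

For scalar unknowns, a sign condition has long been known to replace it; see Rauch [18], Brezis and Browder [4], Webb [23], and Boccardo, Giachetti and Murat [2]. For $k\ge2$, Naniewicz [15] introduced the directional growth condition, developed further in [14, 16]:
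$$j^0(x,y;\eta-y)\le\alpha(r)(1+|y|^p)\qquad\text{whenever }|\eta|\le r.\tag{N}$$
It yields weak $L^1$ compactness of approximate multipliers. Condition (j₂) asks for this only at $\eta=0$, and for $k\ge2$ the difference is substantial. For instance, $j(y)=\exp(y_1^2y_2^2)$ satisfies $j^0(y;-y)\le0$. At $y=(1/4,s)$ and $\eta=(1,0)$, however, $j^0(y;\eta-y)=\frac14s^2e^{s^2/16}$, so (N) fails for every $p$.

Radial conditions like (j₂), together with extended integrals, were used by Degiovanni, Marzocchi and Rădulescu [9] within critical point theory, which requires a potential. To our knowledge, existence under (j₁) and (j₂) for systems governed by a general monotone operator is new, even without constraints. The $L^1$ method cannot give it, because the multiplier need not be integrable (Theorem 4(c)).

DEFINITION 1 (cf. Brezis [3]). *The operator $A$ is pseudomonotone if the following two properties hold.*

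1. *For each $v\in K$, the map $u\mapsto\langle Au,v-u\rangle$ is upper semicontinuous on every polytope in $K$.*
2. *If $u_n\rightharpoonup u$ in $K$ and $\limsup\langle Au_n,u_n-u\rangle\le0$, then $\liminf\langle Au_n,u_n-v\rangle\ge\langle Au,u-v\rangle$ for all $v\in K$.*

REMARK 1. The operators in both theorems of [17] are pseudomonotone. In the compact case, weak convergence in $K$ is strong and $(Au_n)$ is bounded, which gives the claim. In the monotone case property 1 is clear. For property 2, put $z_t=u+t(v-u)$ with $0<t<1$. Then
$$t\langle Au_n,u_n-v\rangle\ge\langle Az_t,u_n-z_t\rangle-(1-t)\langle Au_n,u_n-u\rangle .$$
Take the lower limit, divide by $t$, and let $t\to0$.

Our general result follows. In it, $[0,y]$ denotes the segment from $0$ to $y$.

THEOREM 1. *Let $K$ be weakly compact, let $T(K)$ be norm compact in $L^1$, and let $A$ be pseudomonotone. Assume one of the following hypotheses.*

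**(H₁)** *For each $v\in K$, the family $\{g(u,v)^+:u\in K\}$ is uniformly integrable.*

**(H₂)** *We have $g(u,0)^+\in L^1$ for each $u\in K$. Moreover, there is a nonempty relatively open set $D\subset K$, with $(1-t)K+tD\subset D$ for $0<t\le1$, such that:*

- *(i) given $v\in D$ and $\varepsilon>0$, one can assign to each $u\in K$ a point $w_u\in K$ with $\|w_u-v\|\le\varepsilon$ and $\hat w_u(x)\in[0,\hat v(x)]$ a.e., so that $\{g(u,w_u)^+:u\in K\}$ is uniformly integrable;*
- *(ii) there are $d\in D$ and $\kappa>0$ with $\|Au\|\le\kappa(1+\langle Au,u-d\rangle^+)$ for all $u\in K$.*

*Then (P) has a solution $u$ with a multiplier $\xi$. The functions $g(u,v)$ and $\xi\cdot(\hat v-\hat u)$ are integrable for a dense set of $v\in K$, and for all $v\in K$ under (H₁).*

The point of (H₂) is that the test function may depend on the approximate solution, as with the mutual recovery sequences of [13]. The next definition provides such test functions without reference to $j$.

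DEFINITION 2. *A closed convex set $C\subset V$ admits cut-offs if, for all $v\in C$ and $\varepsilon,R>0$, there is $M>0$ with the following property. For every $u\in V$ with $\|u\|\le R$ there is $w\in C$ such that*
$$\|w-v\|\le\varepsilon,\qquad\hat w(x)\in[0,\hat v(x)]\ \text{a.e.},\qquad\hat w=0\ \text{a.e. on }\{|\hat u|+|\hat v|>M\}.$$
*The set $K$ is admissible if $K=C\cap K_0$, where $C$ admits cut-offs, $K_0$ is closed and convex, and $C\cap\operatorname{int}K_0\ne\emptyset$.*

PROPOSITION 1. *Let $G\subset\mathbf R^N$ be a bounded Lipschitz domain, $m\ge1$ an integer, and $1<q<\infty$. Let $V$ be $W^{m,q}(G,\mathbf R^l)$ or $W_0^{m,q}(G,\mathbf R^l)$. Let $\Omega$ be a measurable subset of $G$ or of $\partial G$, and let $Tu=L(x)u(x)$, where $L$ is a bounded measurable $k\times l$ matrix. Then $V$ admits cut-offs. So does every set*
$$\{v\in V:\ v(x)\in Z(x)\text{ a.e. in }G,\ \ v(x)\in Z'(x)\text{ a.e. on }\partial G\},$$
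*where $Z(x)$ and $Z'(x)$ are closed convex sets containing $0$.*

For an admissible set $K$ we use the following mild condition on the operator.

**(B)** $A$ is bounded on bounded subsets of $K$, or $A$ has a monotone extension to the union of $K$ and a neighbourhood of some $d\in C\cap\operatorname{int}K_0$.

THEOREM 2. *Let $K$ be weakly compact and $A$ pseudomonotone. Assume one of the following:*

**(T₁)** *$T(K)$ is compact in $L^p$, and (j₂) holds;*

**(T₂)** *$T(K)$ is bounded in $L^p$ and compact in $L^1$, and (j₃) holds.*

*Then the conclusion of Theorem 1 holds in each of these two cases:*

*(a) $K$ is admissible, and (j₁) and (B) hold. In this case also $\xi\cdot\hat u\in L^1$.*

*(b) $K$ is arbitrary, and (j) holds.*

By Remark 1, case (b) with (T₁) contains Theorems 1 and 2 of [17]. Case (b) with (T₂) reaches the critical Sobolev exponent. Case (a) is the main improvement. With $C=V$, condition (B) holds for every monotone $A$, and we obtain the following.

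COROLLARY 1. *Suppose that $V$ admits cut-offs, as in Proposition 1, and that $K$ has nonempty interior. Then Theorem 2 of [17] remains true with (j) replaced by (j₁) and (j₂).*

REMARK 2. If (N) holds in case (a), we recover an integrable multiplier. Indeed, the choice $\eta=\xi/|\xi|$ gives $|\xi|\le\xi\cdot\hat u+\alpha(1)(1+|\hat u|^p)$ wherever $\xi\neq0$.

For unbounded sets we have the counterpart of Theorem 3 of [17]. Write $K_R=K\cap\{\|u\|\le R\}$.

THEOREM 3. *Let $V$ be reflexive, $K$ admissible and $A$ pseudomonotone, and assume (j₁) and (B). Suppose that either $T$ is compact into $L^p$ and (j₂) holds, or $T$ is continuous into $L^p$, compact into $L^1$, and (j₃) holds. Then:*

*(a) for all large $R$, the problem on $K_R$ has a solution with multiplier;*

*(b) (P) is solvable if and only if, for some $R$, the problem on $K_R$ has a solution of norm less than $R$;*

*(c) if $0\in K$ and $\langle Au,u\rangle>\int_\Omega g(u,0)\,d\mu$ for all $u\in K$ of large norm, then (P) has a solution with a multiplier $\xi$, and $\xi\cdot\hat u\in L^1$.*

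The last theorem shows that the bound in (j₂) cannot be raised, that the hypothesis on $K$ cannot be dropped, and that (N) cannot be omitted from Remark 2.

THEOREM 4. *Let $\Omega=(0,1)$ and $1\le p<\infty$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\limsup_{r\to\infty}\omega(r)/r^p=\infty$. There are a Hilbert space $V$, a compact $T:V\to L^p(\Omega)$ for which $V$ admits cut-offs, and a constant operator $A$, such that:*

*(a) (P) has no solution on the closed unit ball for some $j\in C^1(\mathbf R)$ with $j^0(y;-y)\le\omega(|y|)$;*

*(b) (P) has no solution on a certain segment for some $j\in C^1(\mathbf R)$ with $j^0(y;-y)\le0$ and $(1+|y|)|j'(y)|\le\omega(|y|)$.*

*Furthermore:*

*(c) for $k=p=2$ and $j(y)=\frac12y_1^2y_2^4$, there is a problem satisfying the hypotheses of Theorem 3(c), with $K=V$ a Hilbert space and $Au=u-f$, in which every solution has $\nabla j(\hat u)\notin L^1$.*

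The following lemma takes the place of weak compactness in $L^1$.

LEMMA 1. *Let $y_n,\xi_n:\Omega\to\mathbf R^k$ and $\zeta_n:\Omega\to[0,1]$ be measurable. Suppose that $y_n\to y$, $\zeta_n\to1$ and $\xi_n\in\partial j(\cdot,y_n)$ a.e. Then there are a subsequence and a measurable $\xi$, with $\xi\in\partial j(\cdot,y)$ a.e., having the following property. Suppose that, along a further subsequence, measurable functions $\varphi_n$ converge a.e. to $\varphi$ and the functions $(\zeta_n\xi_n\cdot\varphi_n)^+$ are uniformly integrable. Then $(\xi\cdot\varphi)^+\in L^1$ and, along that subsequence,*
$$\limsup\int_\Omega\zeta_n\xi_n\cdot\varphi_n\,d\mu\le\int_\Omega\xi\cdot\varphi\,d\mu .$$

*Proof.* The function $\rho=1+\sup_n|\xi_n|$ is finite a.e., since $j(x,\cdot)$ is locally Lipschitz. Pass to a subsequence along which $\xi_n/\rho$ converges weakly in $L^2$, and write the limit as $\xi/\rho$. For $\eta\in\mathbf Q^k$, Fatou's lemma on arbitrary measurable sets gives
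$$\xi\cdot\eta\le\limsup\xi_n\cdot\eta\le j^0(\cdot,y;\eta)\quad\text{a.e.}$$
Hence $\xi\in\partial j(\cdot,y)$ a.e.

Put $f_n=\zeta_n\xi_n\cdot\varphi_n$ and $E_i=\{\rho\le i,\ \sup_n|\varphi_n|\le i\}$. The sets $E_i$ increase to a set of full measure. For measurable $E\subset E_i$ we have $\rho\zeta_n\varphi_n1_E\to\rho\varphi1_E$ in $L^2$, and so $\int_Ef_n\to\int_E\xi\cdot\varphi$. Taking $E=E_i\cap\{\xi\cdot\varphi>0\}$ shows that $\int(\xi\cdot\varphi)^+\le\sup_n\int f_n^+<\infty$. Finally,
$$\limsup\int_\Omega f_n\le\int_{E_i}\xi\cdot\varphi+\sup_n\int_{\Omega\setminus E_i}f_n^+ ,$$
and we let $i\to\infty$. □

## 2. Proofs of the theorems

### 2.1. PROOF OF THEOREM 1

We use the Eberlein–Šmulian theorem in the following form: $K$ is weakly sequentially compact, and each point in the weak closure of a subset of $K$ is the weak limit of a sequence from that subset. Since $T(K)$ is compact, weak convergence in $K$ implies $L^1$ convergence of the images.

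*Step 1. Approximate problems.* Choose $L_n$ so that $\Omega_n=\{\ell_{n+1}\le L_n\}$ satisfies $\mu(\Omega\setminus\Omega_n)\le2^{-n}$. Set
$$\zeta_n(x,y)=1_{\Omega_n}(x)\min\{1,(n+1-|y|)^+\},\qquad\Phi_n(u,v)=\int_\Omega\zeta_n(x,\hat u)\,g(u,v)\,d\mu .$$
The integrand is bounded in modulus by $L_n(|\hat v|+n+1)$. By Fatou's lemma, $\Phi_n$ is weakly sequentially upper semicontinuous in $u\in K$. It is convex in $v$, and $\Phi_n(u,u)=0$.

Fix $n$. The argument that follows is that of Browder and Hess [5]. For a polytope $Q\subset K$, let $S_Q$ be the set of $u\in K$ such that
$$\langle Au,v-u\rangle+\Phi_n(u,v)\ge0\tag{2}$$
for all $v\in Q$. The left side is upper semicontinuous in $u\in Q$, convex in $v$, and zero for $v=u$. Ky Fan's inequality [10] therefore gives $S_Q\ne\emptyset$. The sets $S_Q$ decrease as $Q$ increases, so their weak closures have a common point $u$.

Given $v\in K$, take $Q=[u,v]$ and $z_i\in S_Q$ with $z_i\rightharpoonup u$. Then
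$$\limsup\langle Az_i,z_i-u\rangle\le\limsup\Phi_n(z_i,u)\le0 .$$
By pseudomonotonicity,
$$\langle Au,u-v\rangle\le\liminf\langle Az_i,z_i-v\rangle\le\Phi_n(u,v).$$
Thus (2) holds for all $v\in K$. Denote this point by $u_n$.

Let $Z$ be the set of measurable selections of $\zeta_n(x,\hat u_n)\partial j(x,\hat u_n)$. It is convex, bounded in $L^\infty$ and closed in $L^2$, hence weak* compact in $L^\infty$. By measurable selection, $\Phi_n(u_n,v)=\max_{z\in Z}\int z\cdot(\hat v-\hat u_n)$. The minimax theorem [20], applied to a function affine in each variable and continuous on the compact factor $Z$, gives one $z$ that works for all $v$. So there is a measurable $\xi_n\in\partial j(\cdot,\hat u_n)$ with
$$\langle Au_n,u_n-v\rangle\le\int_\Omega\zeta_n(x,\hat u_n)\,\xi_n\cdot(\hat v-\hat u_n)\,d\mu\qquad\text{for all }v\in K.\tag{3}$$
The positive part of this integrand is at most $g(u_n,v)^+$.

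*Step 2. The candidate solution.* Along a subsequence, $u_n\rightharpoonup u\in K$ and $\hat u_n\to\hat u$ a.e. By the Borel–Cantelli lemma, $\zeta_n(x,\hat u_n(x))\to1$ a.e. Pass to the subsequence and the function $\xi$ given by Lemma 1, and put
$$\Lambda(v)=\limsup\langle Au_n,u_n-v\rangle,\qquad\Psi(v)=\int_\Omega\xi\cdot(\hat v-\hat u)\,d\mu .$$
It suffices to prove that
$$\Lambda(v)\le\Psi(v)\qquad\text{for all }v\in K.\tag{4}$$
Indeed, $v=u$ then gives $\Lambda(u)\le0$. Pseudomonotonicity yields $\langle Au,u-v\rangle\le\Lambda(v)\le\Psi(v)$, which is (1).

Under (H₁), inequality (4) follows at once from (3) and Lemma 1. In Steps 3–5 we assume (H₂).

*Step 3. The sequence $(Au_n)$ is bounded.* Apply (i) with $v=d$ and $\varepsilon=1/(2\kappa)$, and test (3) with $w_{u_n}$. This gives $\langle Au_n,u_n-w_{u_n}\rangle\le c$, with $c\geq 0$ independent of $n$. By (ii),
$$\|Au_n\|\le\kappa(1+c)+\tfrac12\|Au_n\| .$$
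So $b=\sup\|Au_n\|<\infty$, and $\Lambda$ is finite and $b$-Lipschitz on $K$.

*Step 4. Proof of (4) on $D$.* Let $v\in D$ and $\varepsilon>0$, and take $w_n=w_{u_n}$ from (i). Choose a subsequence that realizes the upper limit $\Lambda(v)$ and along which $w_n\rightharpoonup w^\varepsilon\in K$ and $\hat w_n\to\hat w^\varepsilon$ a.e. Then $\|w^\varepsilon-v\|\le\varepsilon$ and $\hat w^\varepsilon\in[0,\hat v]$ a.e. Test (3) with $w_n$ and apply Lemma 1 with $\varphi_n=\hat w_n-\hat u_n$. We obtain
$$\Psi(w^\varepsilon)<\infty,\qquad\Lambda(v)\le\Psi(w^\varepsilon)+b\varepsilon.\tag{5}$$

To prove (4) we may assume $\Psi(v)<\infty$. Since $\hat w^\varepsilon\in[0,\hat v]$,
$$\xi\cdot(\hat w^\varepsilon-\hat u)\le(\xi\cdot(\hat v-\hat u))^++g(u,0)^+ .$$
The right side is integrable and independent of $\varepsilon$. Let $\varepsilon\to0$ along a sequence for which $\hat w^\varepsilon\to\hat v$ a.e. Fatou's lemma and (5) give $\Lambda(v)\le\Psi(v)$.

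*Step 5. Proof of (4) on $K$.* Since $D$ is relatively open, (5) with small $\varepsilon$ provides $d'\in D$ with $\Psi(d')<\infty$. By Step 4, $\Psi(d')$ is finite. Let $v\in K$ with $\Psi(v)<\infty$. For $0<t<1$, the point $v_t=(1-t)v+td'$ lies in $D$, so
$$\Lambda(v)\le\Lambda(v_t)+bt\|d'-v\|\le(1-t)\Psi(v)+t\Psi(d')+bt\|d'-v\| .$$
Letting $t\to0$ proves (4).

*Step 6. Integrability.* Suppose $w\in K$ and $g(u,w)^+\in L^1$. Then (1) and the inequality $\xi\cdot(\hat w-\hat u)\le g(u,w)$ show that both functions are integrable. Under (H₁) this applies to every $w\in K$. Under (H₂) it applies to the points $w_u$ associated with the solution $u$. These points approximate every element of $D$, and $D$ is dense in $K$. □

### 2.2. PROOF OF THEOREM 2

Under either (T₁) or (T₂), the family $\{g(u,0)^+:u\in K\}$ is uniformly integrable. Under (T₁) this holds because $\{|\hat u|^p:u\in K\}$ is uniformly integrable. Under (T₂) it follows from
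$$\int_Eg(u,0)^+\le\int_E|h_\delta|+\delta\sup_{u\in K}\|\hat u\|_p^p .$$
By sublinearity of $j^0$,
$$g(u,w)\le g(u,0)+j^0(x,\hat u;\hat w).\tag{6}$$

In case (b), Hölder's inequality gives $\int_E|j^0(x,\hat u;\hat v)|\le c\|\hat v\|_{L^p(E)}$, with $c$ independent of $u\in K$. So (H₁) holds.

In case (a), put $D=C\cap\operatorname{int}K_0$. This set is relatively open in $K$, and $(1-t)K+tD\subset D$ for $0<t\le1$. Let $v\in D$. We may take $\varepsilon$ so small that the closed $\varepsilon$-ball about $v$ lies in $K_0$. Apply Definition 2 with $R=\sup_{u\in K}\|u\|$. It gives one number $M$ and, for each $u\in K$, a point $w_u\in K$. Wherever $\hat w_u\ne0$, both $|\hat u|$ and $|\hat w_u|$ are at most $M$. Hence (6) yields
$$g(u,w_u)^+\le g(u,0)^++M\ell_M ,$$
which proves (i).

Condition (ii) is trivial when $A$ is bounded. Otherwise, use the fact that a monotone operator on a Banach space is locally bounded at interior points of its domain [19]. The extension in (B) thus satisfies $\|A(d+z)\|\le c$ for $\|z\|\le r$, for some $c,r>0$. For such $z$ and all $u\in K$,
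$$\langle Au,z\rangle\le\langle A(d+z),d+z-u\rangle+\langle Au,u-d\rangle\le c(r+\operatorname{diam}K)+\langle Au,u-d\rangle .$$
Taking the supremum over $z$ gives (ii), and Theorem 1 applies.

Finally, for the solution $u$ we have $|\xi\cdot\hat w_u|\le M\ell_M$. Also $\xi\cdot(\hat w_u-\hat u)\in L^1$ by Step 6. Therefore $\xi\cdot\hat u\in L^1$. □

### 2.3. PROOF OF PROPOSITION 1

Write $W=W^{m,q}(G,\mathbf R^l)$ and fix $v\in V$ and $\varepsilon,R>0$. We shall find $M$ such that each $u\in V$ with $\|u\|\le R$ admits $w\in V$ with $\|w-v\|\le\varepsilon$ and
$$w(x)\in[0,v(x)],\qquad w(x)=0\ \text{ if }\ |u(x)|+|v(x)|>M,\tag{7}$$
a.e. in $G$.

This is enough. Indeed, (7) says that $(u,v,w)$ takes its values in a closed subset $Y$ of $\mathbf R^{3l}$. Composition with the Lipschitz function $\operatorname{dist}(\cdot,Y)$ commutes with the trace, so (7) also holds a.e. on $\partial G$. The pointwise constraints are then preserved, and Definition 2 holds with the constant $(1+\|L\|_\infty)M$.

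If $mq>N$, then $W$ embeds in $C(\overline G,\mathbf R^l)$ and we take $w=v$. Assume now $mq\le N$, so that $m<N$. Step 2 below is a vector version of Hedberg's truncation [12]. Step 3 adds a second cut-off, which is uniform in $u$.

*Step 1. Cut-off functions.* Extend the elements of $V$, by a bounded linear operator, to functions in $W^{m,q}(\mathbf R^N,\mathbf R^l)$ supported in a fixed ball $B\supset\overline G$. For $V=W_0^{m,q}$ use extension by zero. For such a function $z$ put
$$f=|D^mz|,\qquad U_z=I_mf,\qquad F_z=\mathcal Mf+|D^mU_z| ,$$
where $I_s$ is the Riesz potential and $\mathcal M$ is the maximal operator. We use three standard facts; see [1, Ch. 3] and [21].

- $U_z\in W^{m,q}_{\rm loc}$ and $\|U_z\|_{L^q(B)}+\|F_z\|_{L^q(B)}\le c\|z\|$.
- $|D^\alpha z|+|D^\alpha U_z|\le c\,I_{m-|\alpha|}f$ for $|\alpha|<m$.
- Hedberg's inequality: $I_{m-i}f\le c\,(I_mf)^{1-i/m}(\mathcal Mf)^{i/m}$ for $0\le i<m$.

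Together with $f\le\mathcal Mf$, they give
$$|D^\alpha z|+|D^\alpha U_z|\le c\,U_z^{1-|\alpha|/m}F_z^{|\alpha|/m}\quad\text{a.e., for }|\alpha|\le m.\tag{8}$$

Fix a smooth $\chi:\mathbf R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. By the chain rule and (8),
$$|D^\alpha\chi(U_z/\lambda)|\le c\,(F_z/\lambda)^{|\alpha|/m}\,1_{\{\lambda/2\le U_z\le\lambda\}},\qquad1\le|\alpha|\le m.\tag{9}$$
Here and below, the chain and product rules are applied on almost every line parallel to an axis, where the derivatives of order less than $m$ are absolutely continuous. Our estimates show that the resulting expressions are locally integrable, so they are the weak derivatives.

*Step 2. Cutting off where $v$ is large.* Let $\sigma=\chi(U_v/\lambda)$. By (8) and (9), for $|\gamma|\le m$,
$$|D^\gamma(\sigma v)-\sigma D^\gamma v|\le c\,\lambda^{1-|\gamma|/m}F_v^{|\gamma|/m}1_{\{\lambda/2\le U_v\le\lambda\}}\le c\,(U_v+F_v)1_{\{U_v\ge\lambda/2\}} .$$
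Dominated convergence gives $\|\sigma v\|_W\to0$ as $\lambda\to\infty$. Fix $\lambda$ with $\|\sigma v\|_W\le\varepsilon/2$, and put $v_1=(1-\sigma)v$. By (8), $v_1$ vanishes where $|v|>c\lambda$. By (8) and (9),
$$|D^\gamma v_1|\le c_\lambda F_v^{|\gamma|/m},\qquad|\gamma|\le m.\tag{10}$$

*Step 3. Cutting off where $u$ is large.* Let $\tau=\chi(U_u/\nu)$ with $\nu\ge1$. By (9) and (10), for $|\gamma|\le m$,
$$|D^\gamma(\tau v_1)|\le|D^\gamma v_1|\,1_{\{U_u\ge\nu/2\}}+c_\lambda\nu^{-1/m}(1+F_u+F_v).$$
The set $B\cap\{U_u\ge\nu/2\}$ has measure at most $c(R/\nu)^q$, and $\|F_u\|_{L^q(B)}\le cR$. So we can fix $\nu$, independently of $u$, such that $\|\tau v_1\|_W\le\varepsilon/2$.

The function $w=(1-\tau)(1-\sigma)v$ satisfies $\|w-v\|_W\le\varepsilon$, and it satisfies (7) with $M=c(\lambda+\nu)$. If $V=W_0^{m,q}$, then $w$ belongs to $W^{m,q}(\mathbf R^N,\mathbf R^l)$ and vanishes outside the Lipschitz domain $G$. Hence $w\in V$. □

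### 2.4. PROOF OF THEOREM 3

Take $d\in C\cap\operatorname{int}K_0$, choosing the point in (B) if the second alternative there holds. For $R>\|d\|$ the set $K_R$ is weakly compact and admissible, so Theorem 2(a) gives (a).

A solution $u$ of (P) solves the problem on $K_R$ for every $R>\|u\|$. Conversely, let $u$ solve the problem on $K_R$, with $\|u\|<R$. For $v\in K$ and small $t>0$, the point $u+t(v-u)$ lies in $K_R$. Testing with it and dividing by $t$ gives (P). The same argument applies to (1). This proves (b).

In (c), testing with $v=0$ shows that for large $R$ the solution from (a) cannot have norm $R$. It therefore satisfies (1) on all of $K$. □

### 2.5. PROOF OF THEOREM 4

Choose $\rho_n\ge1$ with $\omega(\rho_n)\ge2^{n+1}8^{np}\rho_n^p$. Put $s_n=4^n\rho_n$ and $m_n=8^{-np}\rho_n^{-p}$, and take disjoint intervals $E_n\subset(0,1)$ of length $m_n$. Let
$$V=\ell^2,\qquad Tu=\sum_ns_nu_n1_{E_n},\qquad f=(2^{-n})_{n\ge1},\qquad Au=-f .$$
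Since $\|s_n1_{E_n}\|_p=2^{-n}$, the operator $T$ is compact. The space $V$ admits cut-offs: take $w=(v_1,\dots,v_N,0,\dots)$ with $N$ large, and $M=(R+\|v\|)\max_{n\le N}s_n$.

Let $\beta(y)=\min\{y,1\}\,\omega(y)/(1+y)$ for $y\ge0$, and $\beta(y)=0$ for $y<0$. The functions $\gamma_n(t)=m_ns_n\beta(s_nt)$ are nonnegative and satisfy
$$\gamma_n(t)\ge\tfrac12m_n\omega(\rho_n)\ge2^n\qquad\text{for }4^{-n}\le t\le1.\tag{11}$$

(a) Take $j'=-\beta$, so that $j^0(y;-y)=y\beta(y)\le\omega(|y|)$. Suppose that $u$ solves (P) on the unit ball, and put $a_n=2^{-n}+\gamma_n(u_n)>0$. Test with points $v$ that agree with $u$ beyond the index $N$. This shows that $(u_1,\dots,u_N)$ maximizes $\sum_{n\le N}a_nv_n$ on the Euclidean ball of radius $(1-\sum_{n>N}u_n^2)^{1/2}$. The radius is positive for large $N$. Hence $u_n=ca_n$ for all $n$, with one constant $c>0$. For large $n$ we get $4^{-n}\le c2^{-n}\le u_n\le1$. Then (11) gives $u_n\ge c2^n$, a contradiction.

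(b) Take $j'=\beta$ and $K=\{tf:0\le t\le1\}$. For $u=0$ and $v=f$, the left side of (P) equals $-\|f\|^2<0$. For $u=tf$ with $t>0$ and $v=0$, it equals
$$t\|f\|^2-\sum_nt2^{-n}\gamma_n(t2^{-n}),$$
which is $-\infty$ by (11).

(c) Now take disjoint intervals $E_n$ of length $2^{-10n}$. Let $V=\ell^2\times\ell^2$, and let $T(s,t)$ equal $(2^{-n}s_n,2^{4n}t_n)$ on $E_n$ and $0$ elsewhere. Let $A(s,t)=(s_n-2^{-n},t_n-2^{-n})_n$. As before, $T$ is compact into $L^2$ and $V$ admits cut-offs. Since $j^0(y;-y)=-6j(y)\le0$, Theorem 3(c) applies.

Let $u=(s,t)$ be any solution, and put $\sigma=2^ns_n$ and $\tau=2^nt_n$. Varying the $n$-th coordinates gives
$$\sigma(1+\tau^4)=1,\qquad\tau(1+2\sigma^2\tau^2)=1 .$$
Thus $0<\sigma,\tau\le1$, and then $\sigma\ge1/2$ and $\tau\ge1/3$. Consequently
$$\int_{E_n}|\partial_{y_1}j(\hat u)|\,dx=\sigma\tau^4\ge\frac1{162}$$
for every $n$, so $\nabla j(\hat u)\notin L^1$. □

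## 3. Applications

### 3.1. STRONGLY NONLINEAR ELLIPTIC SYSTEMS

Let $V=W_0^{m,q}(G,\mathbf R^k)$ be as in Proposition 1, with $T$ the embedding into $L^1(G,\mathbf R^k)$. Let $A:V\to V^*$ be pseudomonotone and bounded on bounded sets, with $\langle Au,u\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$. Assume (j₁) and the sign condition $j^0(x,y;-y)\le h(x)$, where $h\in L^1$.

For each $f\in V^*$, Theorem 3(c) applied to $A-f$ gives $u\in V$ and $\xi\in\partial j(\cdot,u)$ with $\xi\cdot u\in L^1$. Testing (1) with $u\pm\varphi$ yields
$$\langle Au,\varphi\rangle+\int_G\xi\cdot\varphi\,dx=\langle f,\varphi\rangle\qquad\text{for all }\varphi\in V\text{ with }\xi\cdot\varphi\in L^1 .$$
By Proposition 1 and (j₁), these $\varphi$ form a dense subspace of $V$, and it contains $u$. Thus $\xi$ determines the functional $f-Au$, and the energy identity holds. The result applies, for instance, to $j(y)=\exp(y_1^2y_2^2)$, for operators of any order and without symmetry assumptions.

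### 3.2. UNILATERAL CONTACT WITH A NONMONOTONE TANGENTIAL LAW

Let $G\subset\mathbf R^3$ be a bounded Lipschitz domain with outer normal $\mathbf n$, and let $\Gamma_D,\Gamma_C\subset\partial G$ be measurable. Take $V=H^1(G,\mathbf R^3)$, and let $Tv$ be the tangential part of the trace on $\Omega=\Gamma_C$. Put
$$K=\{v\in V:\ v=0\text{ on }\Gamma_D,\ \ v\cdot\mathbf n\le0\text{ on }\Gamma_C,\ \ \|v\|\le R\},\qquad R>0 .$$
This set is admissible by Proposition 1. The operator $T$ is continuous into $L^4$ and compact into $L^1$.

Theorem 2(a) therefore solves (P) for every continuous monotone $A:V\to V^*$, provided that $j$ satisfies (j₁) and (j₃) with $p=4$. In particular, every locally Lipschitz $j=j(y)$ that is nondecreasing along rays from the origin is allowed, whatever its growth and anisotropy.
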